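# AdaGrad versus All Rotation-Equivariant Methods under Anisotropic Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Under coordinate-wise smoothness and noise bounds, AdaGrad has a guarantee with no explicit dependence on the dimension $d$, while the standard guarantee for SGD can be worse by powers of $d$. This comparison of upper bounds leaves open whether coordinate-wise operations are needed at all. We answer this question for smooth convex problems. We bound the minimax error of all rotation-equivariant methods, a class that includes SGD, momentum, AdaGrad-Norm, quasi-Newton methods and full-matrix AdaGrad. Our bounds match up to constants whenever this error exceeds AdaGrad's guarantee. At fixed accuracy, equivariance costs a factor $\Theta(d^{1/3})$ in iterations with exact gradients and $\Theta(d)$ with bounded variance. Under higher moment assumptions we obtain the corresponding rate up to a logarithm. At a fixed sample budget, its variance term grows with the batch size, whereas AdaGrad's does not. Bounds for individual smoothness profiles show that slow decay of the smoothness constants produces polynomial gaps, while exponential decay does not.

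## 1 Introduction

Consider the convex problem
$$\min_{w\in\mathbb R^d} f(w)=\mathbb E_\xi[f(w;\xi)],$$
to be solved with $T$ mini-batch gradients of size $M$. Let $L$ and $\sigma$ be the vectors of coordinate-wise smoothness constants and noise levels, and suppose a minimizer lies in $[-D,D]^d$. Liu, Pan and Zhang [1, Theorem 4.1] proved that AdaGrad [2], projected onto this cube and with a negligible stabilizing constant, has expected error
$$O\left(\frac{\|L\|_1D^2}{T}+\frac{\|\sigma\|_1D}{\sqrt{MT}}\right).\tag{1}$$
We call these the bias and variance terms. In the usual bound for SGD, they can be larger by factors $d$ and $\sqrt d$. The authors suggested that this difference may explain why adaptive methods profit more from large batches. They also noted that they were comparing upper bounds.

Even a lower bound for SGD would not settle the matter. A method can adapt to curvature and noise without looking at coordinates, as BFGS and full-matrix AdaGrad do. Such methods share one property with SGD: rotating the problem rotates their iterates. We therefore ask: *How much of the guarantee (1) is out of reach for every rotation-equivariant method, and how does the answer depend on the batch size and the anisotropy?*

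We make three contributions.

1. Under the convex assumptions of [1], the best equivariant bias and variance terms are $d\|L\|_1D^2/T^3$ and $\sqrt d\,\|\sigma\|_1D/\sqrt{MT}$, up to an additive term no larger than (1) (Theorem 4.1). A new variable-metric method gives the upper bound.
2. We give two-sided bounds for individual profiles $(L,\sigma)$ (Theorem 4.2). For $L_j=j^{-\alpha}$ with $\alpha>1$, AdaGrad's bias rate $1/T$ beats every equivariant method exactly when $\alpha<\sqrt2$.
3. We extend the first result to noise with $q$ bounded moments (Theorem 5.2). This reveals a cost of large batches that every equivariant method must pay.

## 2 Related Work

**Convergence under anisotropic smoothness.** The closest work is [1]. Momentum improves the bias term of diagonal adaptive methods to order $T^{-2}$ [3, 4], which widens the gaps proved here.

**Lower bounds for uniform step sizes.** Cheng, Levy and Duchi [5] show that online gradient descent can lose a factor $\sqrt d$ on Lipschitz problems. For nonconvex stationarity, [6] separates AdaGrad from SGD and [7] separates SignSGD from SGD. These results concern specific update rules. To our knowledge, the minimax rate of all equivariant methods on the smooth convex class of [1] was not known. Using rotation invariance to prove lower bounds is an established idea in learning theory [8]. Adam's sensitivity to rotations is studied in [9].

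**Learning a metric.** Liu et al. [10] obtain complexity exponent $1/3$ for quadratics with bounded trace. Their extension to other functions assumes a Lipschitz Hessian. Loginov et al. [11] obtain a $T^{-3}$ rate on the $\ell_1$ ball by a level method. Our algorithm combines accelerated extragradient steps [12] with updates in the style of Online Newton Step [13]. Learning curvature inside an accelerated method appears in [14], and related full-matrix regret bounds appear in [15].

**Large batch training.** Experiments in [16] show the gap between Adam and SGD widening with the batch size. Those in [17] connect the gap to heavy-tailed class frequencies.

## 3 Preliminaries

### 3.1 Notations

We write $\|w\|_B^2=w^\top Bw$, $H=\operatorname{diag}(L)$, $N=MT$ and $\log_+x=\max\{0,\log x\}$. The symbols $\lesssim$ and $\asymp$ hide absolute constants unless stated otherwise.

### 3.2 Problem Settings and Assumptions

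**Assumption 3.1 (Convexity).** The function $f$ is convex on $\mathbb R^d$ and attains its minimum $f^*$ at some $w_*$ with $\|w_*\|_\infty\le D$.

**Assumption 3.2 (Anisotropic smoothness).** The vector $L$ is positive, and $\|\nabla f(w)-\nabla f(w')\|_{H^{-1}}\le\|w-w'\|_H$ for all $w,w'$.

**Assumption 3.3 (Anisotropic noise).** Samples are independent. The noise $n(w;\xi)=\nabla f(w;\xi)-\nabla f(w)$ has mean zero and satisfies $\mathbb E\,n_j(w;\xi)^2\le\sigma_j^2$ for all $j$.

A *method* adaptively chooses at most $T$ points in $\mathbb R^d$, receives the average of $M$ fresh stochastic gradients at each, and outputs $\hat w$. It may be randomized, use unlimited computation, and know all parameters of the problem class.

**Definition 3.4 (Equivariance).** A method is *equivariant* if, for every orthogonal $U$, its output on $f(U^\top\cdot\,;\xi)$ is distributed as $U$ times its output on $f(\cdot\,;\xi)$. For a class $\mathcal P$, let $\mathcal R(\mathcal P)$ be the infimum of all $\epsilon$ such that some equivariant method satisfies
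$$\Pr[f(\hat w)-f^*\le\epsilon]\ge 9/10\quad\text{on every problem in }\mathcal P.$$

Started from the origin, the following methods are equivariant:

- SGD with any schedule, momentum, norm clipping or projection onto a centered Euclidean ball;
- AdaGrad-Norm and full-matrix AdaGrad;
- quasi-Newton updates initialized with a multiple of the identity.

Projection onto a cube is a coordinate-wise operation and is excluded.

By Markov's inequality, (1) also holds with probability $9/10$. Our lower bounds imply the same bounds in expectation.

## 4 Equivariant Methods with Anisotropic Assumptions

### 4.1 Profiles of Bounded Norm

The bound (1) involves only two norms of the profiles. Accordingly, let $\mathcal P(\tau,s)$ contain all problems satisfying Assumptions 3.1–3.3 with $\|L\|_1\le\tau$ and $\|\sigma\|_1\le s$.

**Theorem 4.1 (Minimax rate of equivariant methods).** Let
$$G=\min\left\{\tau D^2,\ \frac{d\,\tau D^2}{T^3}+\frac{\sqrt d\,sD}{\sqrt{MT}}\right\}.$$
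For $1\le T\le d/100$ and every $M$,
$$G\ \lesssim\ \mathcal R(\mathcal P(\tau,s))\ \lesssim\ G+\frac{\tau D^2}{T}.$$
For larger $T$, the upper bound still holds, and the lower bound holds with the $T^{-3}$ term deleted.

The additional term is AdaGrad's own bias term, and it is at most $G$ when $T\le\sqrt d$. The theorem thus determines $\mathcal R$ up to constants whenever $\mathcal R$ exceeds a constant multiple of (1).

To express this in iterations, put $\kappa=\tau D^2/\epsilon$ and $\nu=sD/(\epsilon\sqrt M)$. If $\kappa$ exceeds an absolute constant and $d\ge\kappa^2$, accuracy $\epsilon$ requires
$$\Theta\big((\kappa d)^{1/3}+d\,\nu^2\big)$$
queries for the best equivariant method. AdaGrad needs $O(\kappa+\nu^2)$.

The two factors found in [1] therefore have different status. The factor $\sqrt d$ in the variance holds against every equivariant method. The factor $d$ in the bias becomes $d/T^2$, so this advantage lasts for about $\sqrt d$ iterations.

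All our upper bounds use the following equivariant method.

> **Algorithm 1.** Input: $\beta,\rho>0$. Initialize $x=\theta=0$, $A=0$, $B=\beta I$. Repeat $K=\lfloor T/4\rfloor$ times:
>
> 1. Let $a>0$ solve $a^2=A+a$. Set $z=-B^{-1}\theta$ and $y=(Ax+az)/(A+a)$.
> 2. Query twice at $y$, obtaining $g,\tilde g$. Set $x^+=y-B^{-1}g$. Query twice at $x^+$, obtaining $g',\tilde g'$.
> 3. Let $S=\|g'-g\|_{B^{-1}}$. If $2S>\|g\|_{B^{-1}}$, set $p=(g'-g)/\max\{S,\rho\}$. Otherwise set $p=0$.
> 4. If $\|p\|_{B^{-1}}<1$, *accept*: $x\leftarrow x^+$, $\theta\leftarrow\theta+a\tilde g'$, $A\leftarrow A+a$.
> 5. With $\zeta=g-\tilde g$ and $\zeta'=g'-\tilde g'$, update $B\leftarrow B+pp^\top+\rho^{-2}(\zeta\zeta^\top+\zeta'\zeta'^\top)$.
>
> Output $x$.

Since $B-\beta I$ has rank at most $3K$, a round costs $O(dT)$ arithmetic operations.

### 4.2 Individual Profiles

Now fix $L$ and $\sigma$, and let $\mathcal P(L,\sigma)$ be the corresponding class. Order the coordinates so that $L_1\ge\dots\ge L_d$, and put $L_j=0$ for $j>d$. Define
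$$\mathcal B(\ell)=\min_{0\le m\le d}\left\{D^2\sum_{j>m}L_j+\frac{m\ell D^2}{T^2}+\frac{\sqrt m\,\|\sigma\|_2D}{\sqrt N}\right\}.$$
Let $\bar L$ be the least $\ell>0$ with $\sum_j\log_+(L_j/\ell)\le T/2000$.

**Theorem 4.2 (Bounds for individual profiles).** Let $m_*$ attain the minimum in $\mathcal B(\bar L)$. Then
$$\mathcal R(\mathcal P(L,\sigma))\lesssim\mathcal B(\bar L)+\frac{\|L\|_1D^2}{T}+\frac{\sqrt{\min\{m_*,T\}}\,\|\sigma\|_1D}{\sqrt N}.$$
If also $\sigma_1\ge\dots\ge\sigma_d$, then
$$\mathcal B(L_{50T})\lesssim\mathcal R(\mathcal P(L,\sigma))+\frac{\|L\|_1D^2}{T^2}+\frac{\|\sigma\|_1D}{\sqrt N}.$$

We have $\bar L\le L_j$ whenever $j\log(L_1/L_j)\le T/2000$, so the two curvature levels differ only by a logarithmic factor in the index. The last term of the upper bound is absorbed by the others in two cases. One is sparse noise, $\|\sigma\|_1\lesssim\|\sigma\|_2$. The other is a large batch, $\|\sigma\|_1D/\sqrt M\lesssim\mathcal B(\bar L)$.

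The formula has a simple reading. An equivariant method can learn about $T$ directions of large curvature. It must then choose one cutoff $m$, give up on the flatter coordinates, and pay the Euclidean radius $\sqrt m\,D$ for the rest. Appendix A evaluates the formula on two profiles.

## 5 Equivariant Methods with Higher Moments

The variance lower bound in Theorem 4.1 uses rare large gradients. We now ask what remains when such gradients are less likely.

**Assumption 5.1 (Anisotropic $q$-th moments).** For some $q\in[2,\infty)$, $\mathbb E|n_j(w;\xi)|^q\le\sigma_j^q$ for all $j$ and $w$.

Let $\mathcal P_q(\tau,s)$ be the class defined as in Section 4.1 with this assumption added.

**Theorem 5.2 (Minimax rate with higher moments).** Let
$$G_q=\min\left\{\tau D^2,\ \frac{d\,\tau D^2}{T^3}+\frac{sD}{\sqrt N}\left(d^{1/4}+\sqrt{\frac{dM}{N}}+\frac{\sqrt d}{N^{1/2-1/q}}\right)\right\}.$$
For $1\le T\le d/100$ and every $M$,
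$$q^{-1/2}G_q\ \lesssim\ \mathcal R(\mathcal P_q(\tau,s))\ \lesssim\ G_q\log(2T)+\frac{\tau D^2}{T}.$$
For larger $T$, the upper bound still holds, and the lower bound holds with the $T^{-3}$ term deleted.

| Method | Bias, divided by $\tau D^2$ | Variance, divided by $sD/\sqrt N$ |
|---|---|---|
| AdaGrad [1] | $1/T$ | $1$ |
| SGD, standard bound | $d/T$ | $\sqrt d$ |
| Best equivariant, $q=2$ | $d/T^3$ | $\sqrt d$ |
| Best equivariant, $q>2$ | $d/T^3$ | $d^{1/4}+\sqrt{dM/N}+\sqrt d\,N^{1/q-1/2}$ |

*Table 1: Rates on $\mathcal P_q(\tau,s)$. The last two rows omit logarithms, the cap $\tau D^2$ and the additive term $\tau D^2/T$.*

**Comparison with SGD.** With higher moments, Algorithm 1 improves the factor $\sqrt d$ by learning the noise covariance. No equivariant method can reduce it below $d^{1/4}$, even with Gaussian noise and arbitrarily many iterations.

**Comparison with AdaGrad.** At a fixed budget $N$, the variance term in (1) does not depend on $M$. The equivariant one does. For example, take $q=4$, $N\ge d$ and $\tau D=d^{1/3}s/\sqrt N$. AdaGrad's bound is $O(sD/\sqrt N)$ for all $M\le N/d^{1/3}$. Up to a logarithm, the best equivariant error is $d^{1/4}$ times larger for $M\le N/\sqrt d$. Beyond that point, the ratio grows as $\sqrt M$ until it reaches $d^{1/3}$. This is a minimax form of the large-batch effect suggested in [1].

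**Remark 5.3 (Technical contribution).** The cube has half-width $D$ along an axis and $\sqrt d\,D$ along a diagonal. Each lower bound places the unknown direction of descent along a diagonal, and places curvature or noise on a few axes. An equivariant method cannot tell these directions apart. The upper bound uses the fact that the cube controls both $w_*^\top Hw_*$ and the variance of $\langle n,w_*\rangle$. Updates of the metric are therefore cheap at the minimizer, although the method never identifies the axes.

## 6 Conclusion

AdaGrad's convex guarantee cannot be matched without using the coordinates. For profiles of bounded norm, we determined the loss for every dimension, batch size and moment order, up to a logarithm when $q>2$.

Two cases remain open. We do not determine the equivariant rate once it is below AdaGrad's bias term. For individual profiles, Theorem 4.2 can leave a gap when the noise is dense and the batch is small, or when $\sigma$ and $L$ are ordered differently.

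## A Two Examples

Here $D=1$, and constants may depend on the decay parameters.

**Example A.1 (Power laws).** Let $L_j=j^{-\alpha}$ and $\sigma_j=j^{-\gamma}$ with $\alpha,\gamma>1$. Then $\|\sigma\|_1\asymp\|\sigma\|_2\asymp1$. Since $\sum_{j\le x}\log(x/j)\le x$, we have $\bar L\lesssim T^{-\alpha}\asymp L_{50T}$.

Take $T$ large, and $d$ sufficiently large in terms of $T$ and $N$. Minimizing $m^{1-\alpha}+mT^{-\alpha-2}+\sqrt{m/N}$ in Theorem 4.2 gives
$$\mathcal R+T^{-1}\asymp T^{-1}+T^{-(\alpha+2)(\alpha-1)/\alpha}+N^{-(\alpha-1)/(2\alpha-1)}.$$
AdaGrad achieves $T^{-1}+N^{-1/2}$. Its exponent in $N$ is better for every $\alpha$. Its exponent in $T$ is better exactly when $\alpha<\sqrt2$.

**Example A.2 (Exponential tails).** Let $L_j=e^{-\gamma j}$ and $\sigma_j=e^{-\gamma j/2}$, the profile of the convex example in [1]. Choosing $m=\min\{d,\lceil\gamma^{-1}\log(2T)\rceil\}$ gives
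$$\mathcal R\lesssim \frac1T+\sqrt{\frac{\log(2T)}N}.$$
The standard upper bounds differ by powers of $d$ on this profile. Nevertheless, an equivariant method matches (1) within a factor $\sqrt{\log(2T)}$ in every dimension.

## B Proof Preliminaries

Replacing $f(w)$ by $f(Dw)$, we assume $D=1$. For a fixed profile, write $\tau=\|L\|_1$ and $s=\|\sigma\|_1$.

For convex $f$, Assumption 3.2 is equivalent to each of the following inequalities holding for all $w,w'$ [18, Theorem 2.1.5]:
$$f(w')-f(w)-\langle\nabla f(w),w'-w\rangle\le\tfrac12\|w'-w\|_H^2,\tag{2}$$
$$\|\nabla f(w')-\nabla f(w)\|_{H^{-1}}^2\le\langle\nabla f(w')-\nabla f(w),w'-w\rangle.\tag{3}$$
In particular, outputting $0$ has error at most $\tau/2$.

Given the past, the noise $n$ of a mini-batch gradient has mean zero and satisfies
$$\mathbb E\,n_j^2\le\sigma_j^2/M,\qquad \mathbb E\langle n,u\rangle^2\le s^2/M\quad\text{for fixed }\|u\|_\infty\le1.\tag{4}$$
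The second bound follows from the first by Minkowski's inequality.

Given a problem $h(\cdot\,;\xi)$ on $\mathbb R^r$ and a linear isometry $J:\mathbb R^r\to\mathbb R^d$, call $h(J^\top\cdot\,;\xi)$ an *embedding* of $h$.

**Lemma B.1 (Reduction).** Let $h$ be a random problem on $\mathbb R^r$ on which every method has error at least $\epsilon$ with probability greater than $1/10$. If every realization of $h$ has an embedding in $\mathcal P$, then $\mathcal R(\mathcal P)\ge\epsilon$.

*Proof.* Fix an equivariant method and an isometry $J_0$. Running the method on the $J_0$-embedding defines a method on $\mathbb R^r$. Hence, for some realization, its error is at least $\epsilon$ with probability greater than $1/10$. Every isometry equals $UJ_0$ for some orthogonal $U$. By equivariance, the error has the same law on the embedding that lies in $\mathcal P$. ∎

## C Proof of the Lower Bounds

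The first construction smooths a maximum of signed coordinates, as in [19], and uses exponential shifts, as in [11]. The new step is its embedding, which has little curvature along the long direction.

**Lemma C.1 (Curvature).** Let $r=50T\le d$, let $L$ be nonincreasing, and put $\Lambda=\sum_{j\ge r}\min\{L_j,L_r/r^2\}$. Then $\mathcal R(\mathcal P(L,0))\ge\Lambda/16$.

*Proof.* **The function.** For $\ell\in\mathbb R^r$, define
$$F(\ell)=\max_{\pi}\left\{\langle\pi,\ell\rangle-\frac{\|\pi\|_2^2}{2r}\right\},$$
where $\pi$ ranges over the probability simplex. This function is convex. Its gradient is the maximizer $\pi$ and is $r$-Lipschitz. Also,
$$F(\ell+c\mathbf 1)=F(\ell)+c,\qquad \max_i\ell_i-\frac1{2r}\le F(\ell)\le\max_i\ell_i.$$
The maximizer has the form $\pi_i=r(\ell_i-t)_+$ with $\pi_i\le1$. It is therefore supported on entries within $1/r$ of the maximum.

Let $\phi$ vanish on $(-\infty,-2]$ and have derivative $\phi'(t)=\min\{1,(t+2)_+\}$. Put $a_j=\min\{L_j,L_r/r^2\}$ for $j\ge r$ and $a_j=0$ for $j<r$. Set $\gamma=2\sqrt r\,\|a\|_2/\Lambda$. Draw independent uniform signs $v_i$ and standard exponentials $E_i$, and define
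$$\ell_i(y)=-\gamma v_iy_i-E_i,\qquad h(y)=\frac\Lambda8\,\phi\big(F(\ell(y))\big).$$
The function $h$ is convex and nonnegative.

**The embedding.** Write an increment of $\ell$ as $\Delta=\bar\Delta\mathbf 1+\Delta^\perp$, with $\Delta^\perp\perp\mathbf 1$. The first-order remainder of $F$ is at most $\frac r2\|\Delta^\perp\|_2^2$, and $F$ changes by at most $|\bar\Delta|+\|\Delta^\perp\|_2$. Since $0\le\phi'\le1$ and $\phi'$ is 1-Lipschitz, the remainder of $\phi\circ F$ is at most
$$\tfrac r2\|\Delta^\perp\|_2^2+\tfrac12\big(|\bar\Delta|+\|\Delta^\perp\|_2\big)^2\le r\|\Delta^\perp\|_2^2+\bar\Delta^2.$$

Choose $J$ to map $v/\sqrt r$ to $a/\|a\|_2$ and $v^\perp$ onto the span of the first $r-1$ axes. An increment $w\in\mathbb R^d$ then gives
$$\bar\Delta=-\frac{2\langle a,w\rangle}{\Lambda},\qquad\|\Delta^\perp\|_2^2=\gamma^2\sum_{j<r}w_j^2.$$
We have $\gamma^2\le4L_r/(r\Lambda)$ and $\langle a,w\rangle^2\le\Lambda\sum_ja_jw_j^2$. The remainder of the embedded function is thus at most
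$$\tfrac12L_r\sum_{j<r}w_j^2+\tfrac12\sum_{j\ge r}a_jw_j^2,$$
which proves (2). At the indicator vector of $\{j\ge r\}$, every $\ell_i$ is at most $-2$. This point of the cube is a minimizer, with value $0$.

**Hardness.** We answer a query $y$ by a process that reveals at least as much as the oracle. Lower a level $\lambda$ continuously from $\gamma\|y\|_\infty$. When it reaches $\gamma|y_i|-E_i$ for a hidden index $i$, reveal $(v_i,E_i)$. The first phase ends when some revealed index has $\ell_i(y)\ge\lambda$. Since $\ell_i(y)\le\gamma|y_i|-E_i$, this happens at $\lambda=\max_i\ell_i(y)$. In the second phase, lower $\lambda$ by a further $1/r$. The revealed data now determine $h(y)$ and $\nabla h(y)$.

Conditional on everything seen so far, the hidden signs are independent and uniform. By memorylessness, the hidden $E_i$ are independent exponentials above known thresholds. Each revelation in the first phase ends that phase with probability at least $1/2$. In the second phase, revelations occur at rate at most $r$. A query therefore reveals at most three new indices in expectation.

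Treat the output $\hat y$ as one more query. By Markov's inequality, at least $r/4$ indices are revealed with probability at most $12(T+1)/r\le0.48$. By Hoeffding's inequality, fewer than $r/4$ indices satisfy $E_i\le1/2$ with probability at most $0.13$.

If $\max_i\ell_i(\hat y)<-1/2$, then all indices with $E_i\le1/2$ are revealed by the end of the last query. So with probability at least $0.39$, we have $F(\ell(\hat y))\ge-1$, and hence $h(\hat y)\ge\Lambda/16$. Apply Lemma B.1. ∎

The next lemma uses a rare-event construction of the kind used in [20].

**Lemma C.2 (Rare gradients).** Let $L$ be nonincreasing and $1\le m\le d$. For the class with profiles $(L,\sigma)$ under Assumption 5.1,
$$\mathcal R\ge\frac18\min\left\{\sum_j\min\{L_j,L_m\},\ \frac{\sqrt m\,\|\sigma_{1:m}\|_2}{2N^{1-1/q}}\right\}.$$

*Proof.* We may assume $\sigma_{1:m}\ne0$. Put $a_j=\min\{L_j,L_m\}$, $\Psi=\|a\|_1$ and $R=\Psi/\|a\|_2$. Then $R^2\ge\Psi/L_m\ge m$. Let
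$$b=\min\left\{\frac\Psi R,\ \frac{\|\sigma_{1:m}\|_2}{2N^{1-1/q}}\right\}.$$
Choose uniformly between two problems on $\mathbb R$:

- $h_1(t)=\frac b{2R}(t-R)^2$, without noise;
- $h_2(t)=\frac b{2R}t^2$, with noise equal to $b(2N-1)$ with probability $1/(2N)$ and to $-b$ otherwise.

Embed $h_1$ along $a/\|a\|_2$. The vector $\mathbf 1$ is a minimizer. The quadratic form of the Hessian is at most $\frac{bR}\Psi\sum_ja_jw_j^2\le\|w\|_H^2$.

Embed $h_2$ along $\sigma_{1:m}/\|\sigma_{1:m}\|_2$. Its curvature is $b/R\le\Psi/R^2\le L_m$, so (2) holds. The scalar noise has mean zero and $L^q$ norm at most $2bN^{1-1/q}\le\|\sigma_{1:m}\|_2$, so Assumption 5.1 holds.

With probability at least $1/2$, the large noise value never occurs, and all answers for $h_2$ equal those for $h_1$. Every $t$ has $\max\{h_1(t),h_2(t)\}\ge bR/8$. Every method therefore has error at least $bR/8$ with probability at least $1/4$. Apply Lemma B.1. ∎

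**Lemma C.3 (Gaussian noise).** For the class $\mathcal P_q(\tau,s)$:

(a) $\mathcal R\gtrsim\min\{\tau,\ s\,d^{1/4}/\sqrt{qN}\}$ for all $T$;

(b) $\mathcal R\gtrsim\min\{\tau,\ s\sqrt d/(T\sqrt{qM})\}$ for $T\le d/100$.

*Proof.* Let $0\le r\le d/2$, $R=\sqrt{d-r}$ and $b\le\tau/(2R)$. For a unit vector $v\in\mathbb R^{r+1}$, put
$$h_v(y)=\frac b{2R}\|y-Rv\|_2^2.$$
Choose $J$ to map $Rv$ to the indicator of $\{j>r\}$ and $v^\perp$ onto the span of the first $r$ axes. The embedding has a minimizer in the cube. It satisfies (2) with $L_j=b/R$, and $\|L\|_1\le2bR\le\tau$. Under additive noise, the answers are equivalent to $T$ independent noisy observations $Y_t$ of $bv$.

(a) Take $r=\lfloor\sqrt d/2\rfloor$ and $v$ uniform on $\{\pm(r+1)^{-1/2}\}^{r+1}$. Use noise $\mathcal N(0,\varsigma^2I)$ with $\varsigma=s/(2\sqrt{qd})$. After embedding, $r$ coordinates have standard deviation $\varsigma$, and the other $R^2$ have $\varsigma/R$. A standard Gaussian has $L^q$ norm at most $\sqrt q$. We may therefore take $\|\sigma\|_1\le\sqrt q\,\varsigma(r+R)\le s$.

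Let $b=\min\{\tau/(2R),\ \varsigma\sqrt{r+1}/(2\sqrt N)\}$. Any estimate of the sign of $v_i$ is wrong with probability at least $\Pr[\mathcal N(0,1)>1/2]>0.3$. So with probability at least $0.2$, the output has the wrong sign in at least a tenth of the coordinates. Its error is then at least $bR/20$. Lemma B.1 gives (a).

(b) Take $r=2T+1$ and $v$ uniform on the sphere. Use noise $\mathcal N(0,\varsigma^2(I-vv^\top))$ with $\varsigma=s/(r\sqrt q)$. After embedding, only the first $r$ coordinates are noisy, so $\|\sigma\|_1\le s$. Let $b=\min\{\tau/(2R),\ \varsigma/(2\sqrt M)\}$.

Write $Y_t=bv+\varsigma Z_t/\sqrt M$, where the columns $Z_t$ of $Z$ are standard Gaussians in $v^\perp$. Let $P$ be the orthogonal projection onto the span of the $Y_t$. Then
$$\|Pv\|_2^2=\max_{c\ne0}\frac{\langle v,Yc\rangle^2}{\|Yc\|_2^2}\le\frac{b^2M}{\varsigma^2}\,\mathbf 1^\top(Z^\top Z)^{-1}\mathbf 1.$$
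The inverse Wishart mean is $\mathbb E(Z^\top Z)^{-1}=I/(r-T-1)=I/T$. Thus $\mathbb E\|Pv\|_2^2\le1/4$, and $\|Pv\|_2^2\le1/2$ with probability at least $1/2$.

The law of $(v,Y)$ is orthogonally invariant, and the reflection $2P-I$ fixes $Y$. Hence $(v',Y)$ has the same law, where $v'=(2P-I)v$. When $\|Pv\|_2^2\le1/2$, we have $\|v-v'\|_2\ge\sqrt2$. Any output is then at distance at least $R/\sqrt2$ from one of $Rv$ and $Rv'$. The error is therefore at least $bR/4$ with probability at least $1/4$. Lemma B.1 gives (b). ∎

*Proof of the lower bounds in Theorems 4.1 and 5.2.* For $T\le d/100$, apply Lemma C.1 with $L_j=\tau/(2r)$ for $j\le r$ and $L_j=\tau/(2d)$ otherwise. This gives $\mathcal R\gtrsim\min\{\tau,d\tau/T^3\}$.

Lemma C.2, with $L_j=\tau/d$, $\sigma=(s,0,\dots,0)$ and $m=d$, gives $\mathcal R\gtrsim\min\{\tau,s\sqrt d/N^{1-1/q}\}$. With $q=2$, these two bounds prove the lower bound of Theorem 4.1.

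Lemma C.3 supplies the remaining terms of $G_q$, since $dM/N=d/T$. For $T>d/100$, the term in part (b) is at most ten times the term in part (a). ∎

*Proof of the lower bound in Theorem 4.2.* Put $t_m=\sum_{j>m}L_j$, $V_m=\sqrt{m/N}\,\|\sigma_{1:m}\|_2$ and $\mu=L_{50T}/T^2$.

If $50T\le d$, Lemma C.1 and $L_{50T}\le\tau/(50T)$ give
$$\min_m(t_m+m\mu)=\sum_j\min\{L_j,\mu\}\lesssim\mathcal R+\tau/T^2.$$
If $50T>d$, the left side is zero.

Next, let $m\ge1$ be the first index with $V_m\ge t_m$. By Lemma C.2 with $q=2$,
$$\min_i(t_i+V_i)\le2\min\{V_m,t_{m-1}\}\lesssim\mathcal R.$$

Evaluating at the smaller of the two minimizing indices shows that $\min_i(t_i+i\mu+V_i)\lesssim\mathcal R+\tau/T^2$. Finally, monotonicity of $\sigma$ gives $i\sum_{j>i}\sigma_j^2\le i\sigma_is\le s^2$. Thus $\sqrt{i/N}\,\|\sigma\|_2\le V_i+s/\sqrt N$, which completes the proof. ∎

## D Proof of the Upper Bounds

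We first bound the total size of the curvature updates, which also bounds the number of rejected rounds. We then derive the error bound and estimate the noise in the learned metric.

For $T<4$, outputting $0$ suffices in all three theorems. Assume $T\ge4$, so that $T/7\le K\le T/4$.

Let $B_t$ be the matrix at the start of round $t$. Write $n,n',\tilde n'$ for the noise in $g,g',\tilde g'$. Define
$$\omega_t=\|p_t\|_{B_t^{-1}}\le1,\qquad e_t=\|n'_t-n_t\|_{B_t^{-1}},\qquad Q=\mathbb E\sum_t\left(\|\zeta_t\|_{B_t^{-1}}^2+\|\zeta_t'\|_{B_t^{-1}}^2\right).$$
The two queries at each point are conditionally independent and identically distributed. Together with unbiasedness, this gives $\mathbb E\sum_te_t^2=Q/2$. All iterates have finite second moments, because $B_t\succeq\beta I$ and $\nabla f$ is Lipschitz.

We will choose $\beta$, $\rho$ and a real $k>0$ so that
$$k\le\frac T{2000},\qquad\sum_j\log_+\frac{24L_j}\beta\le k,\qquad Q\le k\rho^2.\tag{5}$$

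**Lemma D.1 (Growth of the metric).** Under (5), $\mathbb E\sum_t\omega_t^2\le7k$. For every fixed $u$ with $\|u\|_\infty\le1$,
$$\mathbb E\|u\|_{B_{K+1}}^2\le\beta\|u\|_2^2+43k\tau+\frac{8Ks^2}{M\rho^2}.$$

*Proof.* Consider a round with $p\ne0$, and put $\delta=\nabla f(x^+)-\nabla f(y)$. By (3) and $\|g\|_{B^{-1}}<2S$,
$$\|\delta\|_{H^{-1}}^2\le\|\delta\|_{B^{-1}}\|g\|_{B^{-1}}\le2S(S+e)\le3S^2+e^2.$$
Split $p=\bar p+\eta$, where $\bar p=\delta/\max\{S,\rho\}$ and $\eta=(n'-n)/\max\{S,\rho\}$. Then
$$\|\bar p\|_{H^{-1}}^2\le3\omega^2+e^2/\rho^2,\qquad\|\eta\|_{B^{-1}}\le e/\rho.\tag{6}$$
When $p=0$, set $\bar p=\eta=0$.

Let $H_+=(24H-\beta I)_+$ and
$$\Gamma(B)=\log\det(B+H_+)-\log\det B=\log\det\big(I+H_+^{1/2}B^{-1}H_+^{1/2}\big).$$
This function is nonnegative and nonincreasing in $B$, and $\Gamma(\beta I)\le k$. The matrix $B+H_+$ dominates both $B$ and $24H$. By (6),
$$\|p\|_{(B+H_+)^{-1}}^2\le\tfrac1{12}\|\bar p\|_{H^{-1}}^2+2\|\eta\|_{B^{-1}}^2\le\tfrac14\omega^2+3e^2/\rho^2.$$
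The determinant lemma and $\log(1+\omega^2)\ge\omega^2\log2$ now give
$$\Gamma(B+pp^\top)-\Gamma(B)\le-0.4\,\omega^2+3e^2/\rho^2.$$
The rest of step 5 cannot increase $\Gamma$. Summing yields $\mathbb E\sum_t\omega_t^2\le2.5(k+1.5k)\le7k$.

For the second claim, $\|u\|_H^2\le\tau$ implies
$$\langle p,u\rangle^2\le2\tau\|\bar p\|_{H^{-1}}^2+2\rho^{-2}\langle n'-n,u\rangle^2.$$
By (4) and (6), the expected sum of these terms is at most $43k\tau+4Ks^2/(M\rho^2)$. The updates with $\zeta$ and $\zeta'$ add at most $4Ks^2/(M\rho^2)$. ∎

**Lemma D.2 (Error of Algorithm 1).** Assume (5), and fix $u$ with $\|u\|_\infty\le1$. With probability at least $9/10$,
$$f(x)-f^*\lesssim f(u)-f^*+\frac{\beta\|u\|_2^2+k\tau}{T^2}+k\rho^2+\frac{s^2}{N\rho^2}.$$

*Proof.* Consider the potential
$$\Pi=A\big(f(x)-f(u)\big)+\langle\theta,u\rangle+\tfrac12\|\theta\|_{B^{-1}}^2.$$
Initially $\Pi=0$, and increasing $B$ cannot increase $\Pi$.

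In an accepted round, put $z^+=z-aB^{-1}g$. Then $(A+a)x^+=Ax+az^+$. By convexity, the first term of $\Pi$ increases by at most $a\langle\nabla f(x^+),z^+-u\rangle$. The other two terms increase by $a\langle\tilde g',u-z\rangle+\frac{a^2}2\|\tilde g'\|_{B^{-1}}^2$. The total change is thus at most
$$-a\langle\tilde n',z^+-u\rangle+\frac{a^2}2\left(\|\tilde g'-g\|_{B^{-1}}^2-\|g\|_{B^{-1}}^2\right).$$

We have $\|\tilde g'-g\|_{B^{-1}}^2\le2S^2+2\|\zeta'\|_{B^{-1}}^2$. Acceptance implies that $2S\le\|g\|_{B^{-1}}$ or $S=\rho\omega$. In either case, the change is at most
$$-a\langle\tilde n',z^+-u\rangle+a^2\big(\rho^2\omega^2+\|\zeta'\|_{B^{-1}}^2\big).$$
The decision to accept and the point $z^+$ are determined before $\tilde g'$ is drawn, so the first term has mean zero.

The $i$-th accepted weight satisfies $i/2\le a\le i$, and $A=a^2$ after that round. Lemma D.1 therefore gives $\mathbb E\Pi\le8K^2k\rho^2$ at termination. Since $\langle\theta,u\rangle+\frac12\|\theta\|_{B^{-1}}^2\ge-\frac12\|u\|_B^2$, we obtain
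$$\mathbb E\big[A(f(x)-f^*)\big]\le K^2(f(u)-f^*)+8K^2k\rho^2+\tfrac12\mathbb E\|u\|_{B_{K+1}}^2.\tag{7}$$

Every rejected round has $\omega=1$. More than $K/2$ rounds are thus rejected with probability at most $14k/K\le1/20$. Outside this event, $A\ge K^2/16$. Apply Markov's inequality to (7) with failure probability $1/20$, and insert Lemma D.1. ∎

**Lemma D.3 (Noise in the learned metric).** We always have $Q\le T\|\sigma\|_2^2/(M\beta)$. Suppose also that $\mathbb E\max n_j^2\le\chi^2\sigma_j^2$ for each $j$, with the maximum taken over all queries. Then
$$Q\le2\rho s\sqrt{\frac T{M\beta}}+\frac{8s^2\chi^2}\beta.$$

*Proof.* The first bound follows from $B_t\succeq\beta I$ and (4).

For the second, let $C_t=\beta I+\rho^{-2}\sum_{i<t}\zeta_i\zeta_i^\top\preceq B_t$. The determinant lemma, Hadamard's inequality and $\log(1+x)\le\sqrt x$ give
$$\sum_t\|\zeta_t\|_{C_{t+1}^{-1}}^2\le\rho^2\log\det(C_{K+1}/\beta)\le\frac\rho{\sqrt\beta}\sum_j\Big(\sum_t\zeta_{t,j}^2\Big)^{1/2}.$$
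By Jensen's inequality, the expectation is at most $\rho s\sqrt{2K/(M\beta)}$.

Let $W=\max_t\sum_{j:\sigma_j>0}\zeta_{t,j}^2/\sigma_j$. By Cauchy–Schwarz, $\zeta_t\zeta_t^\top\preceq W\operatorname{diag}(\sigma)$. The differences $C_t^{-1}-C_{t+1}^{-1}$ are positive semidefinite and telescope, so
$$\sum_t\zeta_t^\top(C_t^{-1}-C_{t+1}^{-1})\zeta_t\le Ws/\beta.$$
Finally, $\mathbb EW\le4s\chi^2$. Add the two estimates, and repeat the argument for $\zeta'$. ∎

*Proof of the upper bounds in Theorems 4.1 and 5.2.* Take $u=w_*$, take $\chi$ from Lemma E.1, and set
$$k=\min\left\{\sqrt d,\frac T{2000}\right\},\qquad E=4s\sqrt{\frac d{kN}}+\frac{4s\chi\sqrt d}T+\frac\tau{T^2},$$
$$\beta=\frac{24\tau}k+\frac{ET^2}d,\qquad\rho^2=\frac Ek.$$
The second condition in (5) follows from $\log_+x\le x$. For the third, Lemma D.3 gives
$$Q\le2s\sqrt{\frac d{kN}}+\frac{8s^2\chi^2d}{ET^2}\le E.$$
Since $k\le d/k$, we also have $s^2/(N\rho^2)\le E$. Lemma D.2 bounds the error by a constant times
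$$\frac{d\tau}{T^3}+\frac{\sqrt d\,\tau}{T^2}+\frac s{\sqrt N}\left(d^{1/4}+\sqrt{\frac dT}\right)+\frac{s\chi\sqrt d}T.$$
The second term is the geometric mean of $d\tau/T^3$ and $\tau/T$. The two values of $\chi$ in Lemma E.1 give Theorems 4.1 and 5.2, respectively. When the bound exceeds $\tau$, output $0$ instead. ∎

*Proof of the upper bound in Theorem 4.2.* Write $m=m_*$. If $m=0$, output $0$. Otherwise, let $u$ agree with $w_*$ on the first $m$ coordinates and vanish elsewhere. Then $\|u\|_2^2\le m$, and (2) gives $f(u)-f^*\le\frac12\sum_{j>m}L_j$.

Let $k=\min\{m,T/2000\}$. Put $\ell=\bar L$ if $k=T/2000$, and $\ell=\tau/m$ otherwise. In both cases, $\sum_j\log_+(L_j/\ell)\le k$. Set
$$E=\frac{\sqrt m\,\|\sigma\|_2+\sqrt k\,s}{\sqrt N}+\frac\tau{T^2},\qquad\beta=24\ell+\frac{ET^2}m,\qquad\rho^2=\frac Ek.$$
Lemma D.3 gives $Q\le m\|\sigma\|_2^2/(NE)\le E$, so (5) holds. Moreover, $s^2/(N\rho^2)\le E$. Lemma D.2 now bounds the error by a constant times
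$$\sum_{j>m}L_j+\frac{m\bar L}{T^2}+\frac\tau T+E.\qquad∎$$

## E A Useful Lemma

**Lemma E.1 (Largest batch noise).** Under Assumption 3.3, Lemma D.3 applies with $\chi=\sqrt{T/M}$. Under Assumption 5.1, it applies with
$$\chi=C\log(2T)\left(\frac1{\sqrt M}+\frac{N^{1/q}}M\right)$$
for an absolute constant $C$.

*Proof.* The first claim follows by bounding the maximum by the sum.

For the second, fix a coordinate and normalize $\sigma_j=1$. Put $b=N^{1/q}$. Split the noise of each sample according to whether its absolute value exceeds $b$, and center both parts conditionally on the past.

The large part has variance at most $b^{2-q}=b^2/N$. The expected sum of the squares of its batch averages is therefore at most $Tb^2/(NM)=b^2/M^2$.

The small part has variance at most $1$ and absolute value at most $2b$. By Bernstein's inequality, its batch average exceeds $\sqrt{2x/M}+2bx/M$ in absolute value with conditional probability at most $2e^{-x}$. Take a union bound over the at most $T$ queries and integrate the tail. ∎
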